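# What Does Practical DELTA Learn? A Cubic Centre and a Square-Root Law for Diverse Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

DELTA samples clients in federated learning according to how far their gradients lie from the global gradient. Its practical version, FedPracDELTA, measures these distances from the mean of the sampled cohort, which itself depends on the sampling probabilities. We analyze this feedback loop when the true diversities are constant. Up to finite-cohort error, the only possible limit is centred at the minimizer of the sum of *cubed* distances. On two-cluster populations where DELTA reduces the variance by a factor $\Gamma$, the practical rule with $n$ draws per round reduces it by $\Theta(\min\{n,\sqrt\Gamma\})$. On a noiseless quadratic, its error after $T$ rounds is $\Omega(1/(\sqrt n\,T))$ for every step-size schedule, while FedAvg attains $O(1/(nT))$. Finally, reweighting the cohort mean recovers DELTA's variance up to a factor $1+O(1/n)$ whenever the scores are bounded above and below.

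## 1 Introduction

In federated learning (FL), a server trains a model by contacting a small cohort of clients in each round [1]. Sampling the cohort adds variance to the model update, and a good sampling distribution can reduce that variance without introducing bias. Wang, Guo, Lin and Tang [2] proposed DELTA, which favours clients whose gradients are far from the global gradient or have high local variance.

DELTA needs every client's gradient, so we call it the oracle rule. Its implementable version, FedPracDELTA, scores each participant against the cohort's average gradient. It then divides the cohort's total probability among the participants in proportion to their scores. The probabilities thus determine the cohort, the cohort determines the centre, and the centre determines the next probabilities. We ask:

> **Which distribution does this loop learn, and how much of DELTA's variance reduction does it keep?**

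The analysis in [2] evaluates the variance at the oracle probabilities of an earlier round, so it accounts only for staleness. If diversities never change, it predicts no loss. We show that the loss can be unbounded in exactly that case.

**Toy Example and Motivation.** Suppose one of $m$ clients has gradient $1$ and the others have gradient $0$. DELTA gives the outlier probability $1/2$. In a cohort of $n$ distinct clients that contains it, the outlier scores $(n-1)/n$ and each other member scores $1/n$. It therefore receives half of the *cohort's* probability. If its companions hold $1/m$ each, its probability follows $p\mapsto\frac12(p+\frac{n-1}m)$ and stalls at $(n-1)/m$.

**Our contributions.** All results concern the finite stochastic algorithm, started from uniform probabilities.

- We identify the only distribution at which FedPracDELTA can settle, and prove that it settles there when the heterogeneity has high effective rank. This distribution equals DELTA's exactly when a skewness vector vanishes.
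- We determine its variance on two-cluster populations, with matching upper and lower bounds.
- We show that it can lose linear speedup in the cohort size, and be slower than FedAvg by an unbounded factor.
- We prove that a change of centre restores the oracle variance, with no extra communication or memory.

## 2 Related Work

Sampling by gradient norm minimizes the variance of the standard unbiased aggregate [3]. The rule that redistributes probability within a cohort is due to Rizk, Vlaski and Sayed [4], and [2] combines it with cohort-centred scores. Bandit samplers [5, 6] learn norm-based probabilities with regret guarantees. In [4–6] a client's score does not depend on its companions, so the loop studied here does not arise.

The closest idea comes from experience replay. Fujimoto et al. [7] and Pan et al. [8] observed that sampling by absolute error, without reweighting, turns a squared loss into a cubic loss. The same identity defines our cubic centre. Those works concern a biased expected gradient. Here the model update stays unbiased, and we study the random evolution of the sampler and the variance it produces.

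With fixed scores, redistribution is a weighted averaging process [9–11], and we borrow the use of convex potentials from that literature. There, blocks are chosen at fixed rates. Here both the rates and the averaging weights depend on the evolving sample. Our repair uses classical self-normalized importance sampling [12].

## 3 Theoretical Analysis of FedPracDELTA

The objective is $f=\frac1m\sum_{i=1}^mF_i$. In round $t$ the server draws $I_1,\dots,I_n$ independently from $p^t$, where $2\le n\le m$ and $p^0$ is uniform. It aggregates the reported updates as $\frac1n\sum_j\hat g^t_{I_j}/(mp^t_{I_j})$. Let $S$ be the set of clients drawn, and write $p(S)=\sum_{i\in S}p_i$.

### 3.1 Assumptions

**Assumption 1 (Constant diversity).** The updates are $\hat g_i^t=u_t+g_i$, where the $g_i$ are fixed, $\sum_ig_i=0$, and $u_t$ is arbitrary. Each client's local-variance term is a known constant $\sigma_i\ge0$.

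This assumption is in force throughout. With $\sigma_i=0$ it holds exactly for full-batch clients $F_i=f+\langle g_i,\cdot\rangle$ that take one local step. It also holds for quadratics with a common Hessian and any fixed local schedule. With $\sigma_i>0$ it grants the algorithm scores free of estimation noise.

Define the score of client $i$ about a centre $c$, and the resulting distribution, by
$$a_i(c)=\sqrt{\|g_i-c\|^2+\sigma_i^2},\qquad \pi_i(c)=\frac{a_i(c)}{\sum_ja_j(c)}.$$
The coefficients $\alpha_1,\alpha_2$ of [2] are absorbed into $\sigma_i$. The shift $u_t$ cancels, so FedPracDELTA is the rule
$$p_i^{t+1}=p^t(S)\,\frac{a_i(c_S)}{\sum_{j\in S}a_j(c_S)}\quad(i\in S),\qquad c_S=\frac1{|S|}\sum_{i\in S}g_i.\tag{1}$$
The other probabilities are unchanged. We fix two conventions that [2] leaves open: a repeated client counts once in (1), and the mass is split equally if all scores vanish.

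Up to a factor independent of $p$, the variance term that DELTA minimizes is
$$W(p)=\frac1{m^2}\sum_i\frac{a_i(0)^2}{p_i}.$$
When $u_t=0$ and all $\sigma_i=0$, the variance of the aggregate is exactly $W(p)/n$. The oracle distribution $\pi^*=\pi(0)$ attains the minimum $W^*$, and
$$W(p)=W^*\bigl(1+\chi^2(\pi^*\|p)\bigr),\qquad \chi^2(\pi\|p)=\sum_i\frac{(\pi_i-p_i)^2}{p_i}\ge\|p-\pi\|_1^2.\tag{2}$$
Let $W^{\rm u}$ be the value under uniform sampling, and let $\Gamma=W^{\rm u}/W^*$ be the oracle's gain.

The next assumption is used only where stated.

**Assumption 2 (Bounded scores).** We have $\sigma_{\min}=\min_i\sigma_i>0$, and $a_i(c)\le\kappa\sigma_{\min}$ for every $i$ and every $c$ in the convex hull of the $g_j$.

We write $\langle X\rangle_T=\frac1T\sum_{t<T}\mathbb EX_t$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C_\kappa$ depends only on $\kappa$.

**Table 1: Long-run variance term $W$.** Entries marked † require $\sigma>0$ and $n\ge C_\kappa$.

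| Sampling | Two clusters (§3.3) | Three groups (§3.4) |
|---|---|---|
| Uniform | $\Theta(\theta)$ | $\Theta(1)$ |
| Oracle DELTA | $\Theta(\theta^2)$ | $\Theta(1)$ |
| FedPracDELTA | $\Theta(\theta/n+\theta^{3/2})$ | $\Omega(\min\{\sqrt n,1/\sigma\})$ |
| Reweighted (§4) | $\Theta(\theta^2)$ † | $\Theta(1)$ † |

### 3.2 The Distribution Learned by FedPracDELTA

Under Assumption 2, define the **cubic centre** and its distribution by
$$c^\circ=\arg\min_c\sum_ia_i(c)^3,\qquad\pi^\circ=\pi(c^\circ).$$
The first-order condition is $c^\circ=\sum_i\pi_i^\circ g_i$.

**Theorem 3.1 (Cubic centre).** Let Assumption 2 hold and let $m\ge n^2$.

(i) Every probability vector $\pi$ with $\max_i\pi_i\le\kappa/m$ satisfies
$$\|\pi-\pi^\circ\|_1^2\le C_\kappa\Bigl(\liminf_{T\to\infty}\bigl\langle\|p-\pi\|_1^2\bigr\rangle_T+\frac1n\Bigr).$$

(ii) There is $\lambda_\kappa>0$, depending only on $\kappa$, with the following property. If $\|\frac1m\sum_ig_ig_i^\top\|_{\rm op}\le\lambda_\kappa\sigma_{\min}^2$, then $\langle\chi^2(\pi^\circ\|p)\rangle_T\le C_\kappa/n$ for all $T\ge m$.

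Part (i) says that the algorithm cannot stay near any other such distribution. The hypothesis of (ii) holds whenever the covariance has effective rank (trace over operator norm) at least $\kappa^2/\lambda_\kappa$.

**Corollary 3.2 (Persistent gap to the oracle).** Under Assumption 2, $\pi^\circ=\pi^*$ if and only if $\sum_ia_i(0)g_i=0$. If also $m\ge n^2$, then
$$\liminf_{T\to\infty}\frac{\langle W\rangle_T}{W^*}\ge1+\frac{\|\pi^*-\pi^\circ\|_1^2}{C_\kappa}-\frac1n.$$

Replicating all clients changes neither $\kappa$ nor $\|\pi^*-\pi^\circ\|_1$. For a skewed population, therefore, the gap survives arbitrarily many clients, draws and rounds. The proofs are in Appendix B.

### 3.3 A Square-Root Law

Fix a unit vector $e$. Let a set $H$ of $h=\theta m\le m/2$ clients have $g_i=(1-\theta)e$, and let the remaining set $L$ have $g_i=-\theta e$. Let all $\sigma_i$ equal some $\sigma\in[0,\theta]$. Then $W^{\rm u}\asymp\theta$, $W^*\asymp\theta^2$ and $\Gamma\asymp1/\theta$.

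**Theorem 3.3 (Exact order of the gain).** For all $2\le n\le\sqrt{hm}$ and $T\ge m$,
$$\langle W\rangle_T\asymp\frac\theta n+\theta^{3/2},\qquad\text{equivalently}\qquad\frac{W^{\rm u}}{\langle W\rangle_T}\asymp\min\{n,\sqrt\Gamma\}.$$

With one outlier and $n\le\sqrt m$, the practical rule misses the oracle by a factor $\Theta(m/n)$.

**Remark 3.4 (Other diversity scores).** At a fixed cohort size, the cap is not specific to the mean. Take $\sigma=0$, and replace the scores in (1) by any fixed function of the cohort's updates that is permutation-equivariant and invariant under a common shift. Suppose the scores are positive in cohorts that meet both clusters. Then the gain stays bounded as $\Gamma\to\infty$.

The theorem and the remark are proved in Appendix C.

### 3.4 Loss of Linear Speedup

Clients near the cubic centre receive little probability, even when they are far from the true mean. This can make the practical rule worse than uniform sampling.

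Let $m=6q\ge n^2$, and let $e_0,\dots,e_{5q}$ be orthonormal. Put $g_i=y_i-\bar y$, where $\bar y$ is the mean of
$$y_i=\begin{cases}\epsilon e_0+e_i,&1\le i\le4q,\\2(-\epsilon e_0+e_i),&4q<i\le5q,\\0,&5q<i\le6q.\end{cases}$$
Let all $\sigma_i$ equal some $\sigma\in[0,1]$.

**Theorem 3.5 (Slower than FedAvg).** There is an absolute constant $\epsilon\in(0,1]$ such that the following hold for all $T\ge m$.

(i) $\langle W\rangle_T\gtrsim\min\{\sqrt n,1/\sigma\}\,W^{\rm u}$.

(ii) Let $\sigma=0$, $F_i(x)=\frac12\|x\|^2+\langle g_i,x\rangle$ and $\|x_0\|=1$. For any number of full-batch local steps, any deterministic local rates in $(0,1]$ common to the clients, and any deterministic server rates, FedPracDELTA satisfies
$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\gtrsim\frac1{\sqrt n\,T}.$$
FedAvg with effective step size $1/(t+1)$ achieves $\mathbb E\|\nabla f(x_T)\|^2\lesssim1/(nT)$.

The proof is in Appendix D.

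## 4 Reweighted FedPracDELTA: A Practical Algorithm with Oracle Variance

Keep the redistribution in (1), but measure diversity from
$$\frac{\sum_{j=1}^n\hat g^t_{I_j}/p^t_{I_j}}{\sum_{j=1}^n1/p^t_{I_j}}.\tag{3}$$
The server already holds every quantity in (3), and the shift $u_t$ still cancels.

**Theorem 4.1 (Oracle variance).** Under Assumption 2, for all $2\le n\le m$ and $T\ge1$, the reweighted rule satisfies
$$\langle W\rangle_T\le W^*\Bigl(1+\frac{C_\kappa}n+\frac{C_\kappa m}{nT}\Bigr).$$

No condition on skewness or effective rank is needed. For fixed $\kappa$ and $\varepsilon$, a cohort size independent of $m$ gives a $(1+\varepsilon)$ approximation after $O(m)$ client contacts. The proof is in Appendix E.

## 5 Conclusions, Limitations, and Future Works

Measuring diversity from an unweighted cohort mean changes what the sampler learns. The cost persists even when no information is stale, and reweighting the centre removes it.

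We prove convergence to $\pi^\circ$ only under the spectral condition of Theorem 3.1(ii). For other populations we exclude other limits, but we do not exclude persistent oscillation. The constants $C_\kappa$ are not optimized. Sampling without replacement, and an extension of Theorem 4.1 to drifting or noisy scores, remain open.

## Appendix A: Techniques

Write $\mathbb E_p$ for expectation over one round started at $p$, and $p'$ for the next state. In every setting below, $p^t$ takes finitely many values, all with positive entries, so all expectations are finite.

For a potential $\Psi(p)=\sum_i\psi_i(p_i)$, telescoping gives
$$\Bigl\langle\sum_{i\in S}\psi_i(p_i)-\sum_{i\in S}\psi_i(p'_i)\Bigr\rangle_T=\frac{\Psi(p^0)-\mathbb E\Psi(p^T)}T.\tag{4}$$
We call the two sums the *outflow* and the *inflow*. We also use
$$\frac{np_i}{1+np_i}\le\mathbb P_p(i\in S)\le np_i.\tag{5}$$

**Lemma A.1 (Sampled mass).** Let $\Omega=n/(mp(S))$.

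(a) If $0\le X\le\bar X$ for a constant $\bar X$, then $\mathbb E_p[\Omega^2X]\lesssim\mathbb E_pX+\bar X/n$. In particular, $\mathbb E_p\Omega^2\lesssim1$.

(b) Let $H$ be any set of $h$ clients, and put $M=p(H)$ and $A=p(S\cap H)$. Then
$$\mathbb E_p[1/A;A>0]\le nh,\qquad\mathbb E_p[1/A;A>0]\lesssim\frac h{nM^2}+\frac1M.$$

*Proof.* The clients of $H$ with $p_i\ge M/(2h)$ carry mass at least $M/2$. Until mass $M/4$ has been collected from $H$, each draw finds a new such client with conditional probability at least $M/4$. Comparison with a binomial variable and Chernoff's bound give
$$\mathbb P_p\Bigl(A<\min\Bigl\{\frac M4,\frac{nM^2}{16h}\Bigr\}\Bigr)\le e^{-nM/32}.\tag{6}$$

(a) We have $\Omega^2\le n^2/(m^2p_{I_1}p_{I_2})$, and the right side has mean $n^2$. For $n\ge4$, the event $\Omega>32$ forces the last $n-2$ draws to collect mass less than $(n-2)/(16m)$. Independence and (6), applied to all clients, give $\mathbb E_p[\Omega^2;\Omega>32]\le n^2e^{-(n-2)/32}\lesssim1/n$. For $n<4$ the bound $n^2$ suffices. Splitting according to whether $\Omega\le32$ proves (a).

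(b) On $\{A>0\}$ we have $1/A\le\sum_j\mathbf 1\{I_j\in H\}/p_{I_j}$, and each summand has mean $h$. This is the first bound. Let $A_0$ be the threshold in (6) for $n-1$ draws. If $A<A_0$, then the draws other than $j$ also collect less than $A_0$. Hence the expectation is at most $1/A_0+nh\,e^{-(n-1)M/32}$, which gives the second bound. ∎

**Lemma A.2 (Cohort averages).** Let $m\ge n^2$, let $\pi$ be a probability vector with $\max_i\pi_i\le\kappa/m$, and let $\|\phi_i\|\le1$. Then
$$\mathbb E_p\Bigl\|\frac1n\sum_{i\in S}\phi_i-\sum_i\pi_i\phi_i\Bigr\|^2\lesssim\|p-\pi\|_1^2+\frac\kappa n.$$

*Proof.* Couple the draws with independent draws from $\pi$, so that the number $N$ of mismatches is ${\rm Bin}(n,\|p-\pi\|_1/2)$. The two sampled sets differ in at most $2N$ clients. The number $R\le n$ of repeated draws from $\pi$ has mean at most $\binom n2\kappa/m\le\kappa$, so $\mathbb E(R/n)^2\le\kappa/n$. Finally, the average of $\phi$ over the draws from $\pi$ has variance at most $1/n$. Adding these three errors proves the claim. ∎

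The next lemma is the main tool. Its bounds hold at every $p$, however uneven.

**Lemma A.3 (Dissipation).** Let $b_i\ge0$, $\pi_i=b_i/\sum_jb_j$ and $\Psi(p)=\sum_i\pi_i^3/p_i^2$. Put
$$D=\sum_{i\in S}\frac{\pi_i^3}{p_i^2}-\frac{\pi(S)^3}{p(S)^2}.$$
Then
$$\mathbb E_pD\ge\frac n{48m}\|p-\pi\|_1^2,\qquad\mathbb E_pD\ge\frac{n\pi_{\min}}{75}\chi^2(\pi\|p).\tag{7}$$
If the cohort's mass is divided in proportion to positive scores $a_i$, then
$$\Psi(p')-\Psi(p)\le-D+\frac{(\sum_{i\in S}a_i)^2}{(\sum_jb_j)^3\,p(S)^2}\sum_{i\in S}\frac{(a_i-b_i)^2(b_i+2a_i)}{a_i^2}.\tag{8}$$

*Proof.* Let $r_i=\pi_i/p_i$. If client $i$ is drawn $N_i$ times, split $(\pi_i,p_i)$ into $N_i$ equal parts, one per draw. Group the draws into $\lfloor n/2\rfloor\ge n/3$ fixed disjoint pairs.

The function $(u,v)\mapsto u^3/v^2$ is convex and homogeneous of degree one, hence subadditive. So $D$ is at least the sum of the decreases obtained by merging each pair. Merging parts with $p$-masses $v,v'$ and ratios $r,r'$ gives the decrease
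$$\frac{(r-r')^2(r+r'+\bar r)}{1/v+1/v'},\qquad\bar r=\frac{vr+v'r'}{v+v'}\ge0.$$
Given that a pair consists of $i\ne j$, the denominator has mean $1/p_i+1/p_j+2(n-2)$. Jensen's inequality yields
$$\mathbb E_pD\ge\frac n3\sum_{i,j}p_ip_j\frac{(r_i-r_j)^2(r_i+r_j)}{1/p_i+1/p_j+2n}.\tag{9}$$

For the first bound in (7), keep the terms with $r_i\ge1$. Each is at least $(\pi_ip_j-\pi_jp_i)^2/(p_i+p_j+2np_ip_j)$. These denominators sum to at most $4m$, while the quantities $\pi_ip_j-\pi_jp_i$ sum to $\|p-\pi\|_1/2$. Now apply Cauchy–Schwarz.

For the second bound, assume $\pi_{\min}>0$ and keep the terms with $r_i\ge1/2$. Since $n\pi_{\min}\le1$, their denominators in (9) are at most $5(r_i+r_j)/\pi_{\min}$. Writing $\chi^2=\chi^2(\pi\|p)$, we obtain
$$\mathbb E_pD\ge\frac{n\pi_{\min}}{15}\sum_{i:\,r_i\ge1/2}p_i\bigl((r_i-1)^2+\chi^2\bigr).$$
If these clients have total mass at least $1/2$, the sum is at least $\chi^2/2$. Otherwise $u=\sum_ip_i(1-r_i)_+=\sum_ip_i(r_i-1)_+$ is at least $1/4$. Then
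$$\sum_ip_i(r_i-1)_+^2\ge u^2\ge\frac u4\ge\frac14\sum_ip_i(1-r_i)_+^2,$$
so the sum is at least $\chi^2/5$.

For (8), write $a(S)$ and $b(S)$ for sums over $S$. Direct substitution gives
$$\Psi(p')-\Psi(p)+D=\frac{a(S)^2}{(\sum_jb_j)^3p(S)^2}\Bigl(\sum_{i\in S}\frac{b_i^3}{a_i^2}-\frac{b(S)^3}{a(S)^2}\Bigr).$$
Apply the identity $b^3/a^2-3b+2a=(a-b)^2(b+2a)/a^2\ge0$ to each client and to the totals. ∎

Whenever Assumption 2 is used, we rescale so that $\sigma_{\min}=1$. For $c$ in the convex hull we then have $1\le a_i(c)\le\kappa$ and $1/(\kappa m)\le\pi_i(c)\le\kappa/m$.

**Lemma A.4 (Tracking).** Under Assumption 2, fix $c$ in the convex hull. Run the redistribution with any centres $\tilde c$ in the hull, and put
$$\mathcal E=\Bigl(\frac{|S|}{mp(S)}\Bigr)^2\|\tilde c-c\|^2.$$
Then $\langle\chi^2(\pi(c)\|p)\rangle_T\le225\kappa^4\langle\mathcal E\rangle_T+75\kappa^3m/(nT)$.

*Proof.* Take $b_i=a_i(c)$ in Lemma A.3. Scores are 1-Lipschitz in the centre, so the last term of (8) is at most $3\kappa^3(n/m)\mathcal E$. Also $\Psi\ge0$ and $\Psi(p^0)\le\kappa^2$. Combine (4) with the second bound in (7). ∎

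## Appendix B: The Cubic Centre, Proof of Theorem 3.1

Let $J(c)=\frac1{3m}\sum_ia_i(c)^3$. Then $\nabla J(c)=\frac1m\sum_ia_i(c)(c-g_i)$ and $\nabla^2J\succeq I$. We also have $\|\pi(c)-\pi(c')\|_1\le2\|c-c'\|$.

**Part (i).** Put $c=\sum_i\pi_ig_i$ and $\delta_T^2=\langle\|p-\pi\|_1^2\rangle_T+1/n$. We have
$$\|c_S-c\|\le\Bigl\|\frac1n\sum_{i\in S}(g_i-c)\Bigr\|+\kappa\Bigl|1-\frac{|S|}n\Bigr|.$$
Lemma A.2 bounds both terms, so $\langle\|c_S-c\|^2\rangle_T\le C_\kappa\delta_T^2$.

Let $\phi_i$ be ${\rm sign}(\pi_i(c)-\pi_i)$ minus its $\pi$-mean. Then $|\phi_i|\le2$, $\sum_i\pi_i\phi_i=0$ and $\sum_i\pi_i(c)\phi_i=\|\pi(c)-\pi\|_1$. Apply (4) to
$$\psi_i(p_i)=\frac{\phi_i\,a_i(c)}{nm\,p_i}.$$

By (5), the expected outflow is within $2\kappa n/m\le2\kappa/n$ of $\frac1m\sum_i\phi_ia_i(c)$. The latter is at least $\|\pi(c)-\pi\|_1$.

The inflow equals
$$\frac{\sum_{j\in S}a_j(c_S)}{mp(S)}\cdot\frac1n\sum_{i\in S}\phi_i\frac{a_i(c)}{a_i(c_S)}.$$
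Its absolute value is at most $\kappa\Omega\bigl(|\frac1n\sum_{i\in S}\phi_i|+2\|c_S-c\|\bigr)$. By Cauchy–Schwarz and Lemmas A.1(a) and A.2, its time average is at most $C_\kappa\delta_T$.

The right side of (4) tends to zero. Indeed, $\sum_ip_i^{-2}$ increases by at most $n\kappa^2m^2\Omega^2$ per round. Its expectation is therefore $O(T)$, and $\mathbb E\sum_i1/p_i^T=O(\sqrt T)$ for fixed $m,n,\kappa$.

It follows that $\|\pi(c)-\pi\|_1\le C_\kappa\liminf_T\delta_T$. Since $\sum_i\pi_i(c-g_i)=0$, strong convexity gives
$$\|c-c^\circ\|\le\|\nabla J(c)\|\le\kappa^2\|\pi(c)-\pi\|_1.$$
Hence $\|\pi-\pi^\circ\|_1\le(1+2\kappa^2)\|\pi(c)-\pi\|_1$, which proves (i).

**Part (ii).** Let $\lambda$ be the operator norm in the statement. Put $y_i=g_i-c^\circ$ and $\chi^2=\chi^2(\pi^\circ\|p)$. From $c^\circ=\sum_i\pi_i^\circ g_i$ we get $\|c^\circ\|^2\le m\lambda\|\pi^\circ\|_2^2\le\kappa\lambda$. Therefore
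$$\Bigl\|\sum_iv_iy_i\Bigr\|^2\le2\kappa\lambda m\|v\|_2^2\qquad\text{for all }v\in\mathbb R^m.$$
In Lemma A.4 with $c=c^\circ$, we have $\mathcal E=\Omega^2\|\frac1n\sum_{i\in S}y_i\|^2$. Fix $Q\ge2\kappa$ and split this sum over $H=\{i:p_i>Q/m\}$ and its complement.

*Clients in $H$.* Here $\pi_i^\circ\le p_i/2$, so $p(H)\le4\chi^2$. With $k=|S\cap H|$ we have $\Omega k/n\le1/Q$. By Lemma A.1(a) and $\Omega\le1+\Omega^2$, this part contributes at most
$$\frac{\kappa^2}Q\,\mathbb E_p\Bigl[\frac{\Omega k}n\Bigr]\lesssim\frac{\kappa^2}Q\Bigl(\chi^2+\frac1n\Bigr).$$

*Clients outside $H$.* The expected number of repeated draws among them is at most $Q$. As in Lemma A.2, $\frac1n\sum_{i\in S\setminus H}y_i$ is within mean-square distance $O(\kappa^2Q/n)$ of $\sum_{i\notin H}p_iy_i$. This vector equals $\sum_iv_iy_i$ with $v_i=p_i\mathbf 1\{i\notin H\}-\pi_i^\circ$. Moreover,
$$\|v\|_2^2\le\frac Qm\chi^2+\frac\kappa m\pi^\circ(H)\le\frac{2Q}m\chi^2.$$

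Applying Lemma A.1(a) again and adding the two parts gives
$$\mathbb E_p\mathcal E\lesssim\Bigl(\frac{\kappa^2}Q+\kappa\lambda Q\Bigr)\chi^2+\frac{\kappa^2Q}n.$$
Choose $Q$ large and then $\lambda_\kappa$ small, both in terms of $\kappa$ alone. The $\chi^2$ term can then be absorbed into the left side of Lemma A.4, which proves (ii). ∎

**Proof of Corollary 3.2.** If $\sum_ia_i(0)g_i=0$, then $\nabla J(0)=0$ and $c^\circ=0$. Conversely, suppose $a_i(c^\circ)=\tau a_i(0)$ for all $i$. Minimality of $c^\circ$ gives $\tau\le1$. The identity $\sum_ia_i(c^\circ)^2=\sum_ia_i(0)^2+m\|c^\circ\|^2$ then forces $c^\circ=0$, so $\nabla J(0)=0$. The variance bound follows from (2) and part (i) with $\pi=\pi^*$. ∎

## Appendix C: The Square-Root Law, Proof of Theorem 3.3

Write $k=|S\cap H|$, $l=|S\cap L|$, $A=p(S\cap H)$, $B=p(S\cap L)$ and $M=p(H)$. The two scores are
$$a_H=\sqrt{(l/|S|)^2+\sigma^2},\qquad a_L=\sqrt{(k/|S|)^2+\sigma^2}.$$
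If $k,l\ge1$, then $a_H/a_L\le\max\{1,l/k\}$ and $la_L/a_H\le k+n\sigma$. A cohort inside one cluster splits its mass equally. In all cases,
$$\frac1{p_i'}\le\frac{2n}{p(S)}\quad(i\in S\cap L),\qquad\frac1{p_i'}\le\frac{2k+n\theta}{p(S)}\quad(i\in S\cap H).\tag{10}$$
We also have
$$W(p)\asymp\frac1{m^2}\Bigl(\sum_{i\in H}\frac1{p_i}+\theta^2\sum_{i\in L}\frac1{p_i}\Bigr)\ge\frac{\theta^2}M.\tag{11}$$

### C.1 Lower bound

Use the potential $\sum_{i\in L}1/p_i$. It starts at $|L|m$ and never falls below $|L|^2$. The right side of (4) is therefore at most $hm/T\le h$.

Let $R$ and $R'$ be the outflow and inflow. If $l\ge1$, then $R\ge l^2/B$. Hence $R'\le R$ when $k=0$. When $k,l\ge1$, (10) gives
$$R'\le\frac{2nl}{A+B}\le\frac{nl}{\sqrt{AB}}\le n\sqrt{R/A}.$$
Put $X=\mathbb E_p[R;k\ge1]$ and $Y=n^2\,\mathbb E_p[1/A;k\ge1]$. By Cauchy–Schwarz and (4),
$$\langle X\rangle_T\le\langle\sqrt{XY}\rangle_T+h.\tag{12}$$

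Let $u=\min\{1,nM\}$. For $i\in L$, consider the event that the first $\lceil n/2\rceil$ draws include $i$ and the remaining draws meet $H$. By (5) and Jensen's inequality,
$$nm\ge X\gtrsim nu\sum_{i\in L}\frac1{1+np_i}\gtrsim nmu.$$
Lemma A.1(b) gives $Y\le n^3h$. Using $2\sqrt{XY}\le X+Y$ in (12), we obtain
$$\langle u\rangle_T\lesssim n^2\theta.\tag{13}$$

*Case 1: $\langle u\rangle_T\le1/2$.* Since $1/(nM)\ge1/u-1$, Jensen's inequality and (13) give
$$\Bigl\langle\frac1M\Bigr\rangle_T\ge\frac n{2\langle u\rangle_T}\gtrsim\max\Bigl\{n,\frac1{n\theta}\Bigr\}\ge\theta^{-1/2}.$$

*Case 2: $\langle u\rangle_T>1/2$.* Put $z=\sqrt\theta/M\ge\theta/n$. Lemma A.1(b) and $n/m\le\sqrt\theta$ give $Y/(nm)\lesssim z^2+z$. Dividing (12) by $nm$ yields $1\lesssim\langle z\rangle_T+\langle z\rangle_T^{1/2}$. Thus $\langle1/M\rangle_T\gtrsim\theta^{-1/2}$. In this case (13) also gives $\theta^{-1/2}\gtrsim1/(n\theta)$.

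In both cases $\langle1/M\rangle_T\gtrsim1/(n\theta)+\theta^{-1/2}$, and (11) proves the lower bound.

### C.2 Upper bound

Use the potential $\sum_{i\in H}p_i^{-2}+\theta^2\sum_{i\in L}p_i^{-2}$, which starts at a value at most $2hm^2$.

By (5), $\mathbb P_p(i\in S)/p_i^2\ge n/p_i-n^2$. The expected outflow is therefore at least a constant multiple of $nm^2W(p)$, minus $2n^2h$. Note that $2n^2h\le2nm^2\theta^{3/2}$.

By (10), the inflow is at most $(8k^3+6n^3\theta^2)/p(S)^2$. We bound its expectation in three parts.

1. Lemma A.1(a) gives $\mathbb E_p[n^3\theta^2/p(S)^2]\lesssim nm^2\theta^2$.

2. Suppose $k=1$, and let $S_{-j}$ be the set obtained without draw $j$. Then
$$p(S)^{-2}\le\sum_j\frac{\mathbf 1\{I_j\in H\}}{p_{I_j}\,p(S_{-j})}.$$
We have $\mathbb E_p[1/p(S_{-j})]\lesssim m/n$, by Lemma A.1(a) if $n\ge3$ and directly if $n=2$. By independence, this part contributes $O(hm)=O(nm^2\cdot\theta/n)$.

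3. Suppose $k\ge2$. The AM–GM inequality gives
$$\Bigl(\frac kA\Bigr)^2\le\prod_{i\in S\cap H}p_i^{-2/k}\le\frac1{k(k-1)}\sum_{i\ne j\in S\cap H}\frac1{p_ip_j}.$$
Since $\mathbb P_p(i,j\in S)\le n^2p_ip_j$, we get $\mathbb E_p[(k^2/A)^2;k\ge2]\le2n^2h^2$. Now $k^3/p(S)^2\le(k^2/A)^{3/2}p(S)^{-1/2}$. Hölder's inequality bounds this part by
$$(2n^2h^2)^{3/4}\bigl(\mathbb E_p\,p(S)^{-2}\bigr)^{1/4}\lesssim nm^2\theta^{3/2}.$$

Dividing (4) by $nm^2$ gives $\langle W\rangle_T\lesssim\theta/n+\theta^{3/2}+h/(nT)$. The last term is at most $\theta/n$. ∎

**Proof of Remark 3.4.** By the two symmetries, each cluster has a single score, which depends on $(k,l)$ and not on $\theta$. There are finitely many such pairs, so $a_H/a_L\le\gamma$ for some $\gamma\ge1$ independent of $\theta$ and $m$. Thus $R'\le\gamma n^2/A$ when $k\ge1$, and (13) becomes $\langle u\rangle_T\lesssim\gamma n^2\theta$. For small $\theta$, Case 1 applies and gives $\langle W\rangle_T\gtrsim\theta/(\gamma n)$. ∎

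## Appendix D: Loss of Linear Speedup, Proof of Theorem 3.5

Let $Z$ be the last group of $q$ clients. For $i\in Z$ we have $\|g_i\|\ge\langle\bar y,e_0\rangle=\epsilon/3$.

**Part (i).** Apply Lemma A.3 with $b_i=\|y_i\|$. Then $\sum_ib_i\ge m$, and $\pi_i$ equals $1/m$, $2/m$ and $0$ on the three groups. Put $\Delta=\|p-\pi\|_1$ and $k=|S\cap Z|$. Let $\bar y_S$ be the mean of $y$ over $S$, and put $\delta=\|\bar y_S\|+\sigma$. The scores satisfy $|a_i-b_i|\le\delta$ and $a_i\le7$.

If $|S|=1$ or $S\subseteq Z$, then $\Psi$ is unchanged and $D=0$. Otherwise, the coordinates $e_1,\dots,e_{5q}$ show that all scores are positive and that $a_i\ge1/2$ for $i\in S\setminus Z$. The final sum in (8) is then $O(|S|\delta^2+k\delta)$. Writing $\delta'=|S|\delta/n$, we obtain in all cases
$$\Psi(p')-\Psi(p)+D\lesssim\frac nm\Omega^2\Bigl(\delta'^2+\delta'\frac kn\Bigr)\lesssim\frac nm\Omega^2\Bigl(\frac{\delta'^2}\epsilon+\epsilon\frac{k^2}{n^2}\Bigr).$$

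Let $\phi_i$ equal $1/2$, $-1$ and $0$ on the three groups. Then $\sum_i\pi_i\phi_i=0$, and orthogonality gives
$$\delta'\le2\epsilon\Bigl|\frac1n\sum_{i\in S}\phi_i\Bigr|+\frac2{\sqrt n}+\sigma.$$
Apply Lemma A.1(a), then Lemma A.2 to $\phi$ and to $\mathbf 1_Z$, and finally (7). For an absolute constant $C\ge1$ independent of $\epsilon$,
$$\mathbb E_p\Psi(p')-\Psi(p)\le\frac nm\Bigl(-\frac{\Delta^2}{48}+C\epsilon\Delta^2+\frac C\epsilon\Bigl(\frac1n+\sigma^2\Bigr)\Bigr).$$

Fix $\epsilon=1/(96C)$. Since $\Psi(p^0)\le4$ and $T\ge m$, (4) gives $\langle\Delta^2\rangle_T\lesssim1/n+\sigma^2$. As $p(Z)\le\Delta$,
$$\langle p(Z)\rangle_T\lesssim n^{-1/2}+\sigma.\tag{14}$$
Now $W(p)\gtrsim1/p(Z)$ and $W^{\rm u}\lesssim1$. Jensen's inequality proves (i).

**Part (ii).** After its local steps, client $i$ reports $x_t+g_i$ times a positive factor common to all clients. The probabilities therefore follow (1). For some deterministic effective step sizes $\beta_t$,
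$$x_{t+1}=x_t-\frac{\beta_t}n\sum_j\frac{x_t+g_{I_j}}{mp^t_{I_j}}.$$
Put $\rho_t=\mathbb E\|x_t\|^2=\mathbb E\|\nabla f(x_t)\|^2$ and $v_t=\frac1n\mathbb EU(x_t,p^t)$, where
$$U(x,p)=\sum_ip_i\Bigl\|\frac{x+g_i}{mp_i}-x\Bigr\|^2=\sum_i\frac{\|x+g_i\|^2}{m^2p_i}-\|x\|^2.$$
Unbiasedness gives $\rho_{t+1}=(1-\beta_t)^2\rho_t+\beta_t^2v_t$. Minimizing over $\beta_t$ yields
$$\frac1{\rho_{t+1}}\le\frac1{\rho_t}+\frac1{v_t}.\tag{15}$$

We need two lower bounds on $U$. First, let $P$ project onto the orthogonal complement of ${\rm span}\{x,e_0,\bar y\}$. Then
$$\sum_i\|Pg_i\|\ge\sum_{i=1}^{5q}\|Pe_i\|^2\ge5q-3,$$
so $U\ge(\frac1m\sum_i\|Pg_i\|)^2\ge1/9$ always.

Second, if $\|x\|\le\epsilon/6$, the clients in $Z$ give $U\ge(\epsilon/6)^2\bigl(1/(36p(Z))-1\bigr)$. Together with the first bound, this gives $U\gtrsim1/p(Z)$.

If $\rho_t\le\epsilon^2/72$, then $\|x_t\|\le\epsilon/6$ with probability at least $1/2$. Cauchy–Schwarz then gives $1/v_t\lesssim n\,\mathbb Ep^t(Z)$.

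For any $t\le T$, let $\tau\le t$ be the last index with $\rho_\tau>\epsilon^2/72$. It exists because $\rho_0=1$. Sum (15) from $\tau$, using the first bound for the first step and the second bound afterwards. By (14),
$$\frac1{\rho_t}\lesssim1+n+nT\langle p(Z)\rangle_T\lesssim\sqrt n\,T.$$

For FedAvg with $\beta_t=1/(t+1)$, the vector $-x_T$ is the average of $nT$ independent uniform draws of $g_i$. Hence $\rho_T=W^{\rm u}/(nT)$. ∎

## Appendix E: The Reweighted Algorithm, Proof of Theorem 4.1

Put $w_j=1/(mp_{I_j})$, $\bar w=\frac1n\sum_jw_j$ and $N=\frac1n\sum_jw_jg_{I_j}$. After removing the common shift, the centre (3) is $\tilde c=N/\bar w$. It lies in the convex hull, so $\|\tilde c\|\le\kappa$.

We have $\tilde c=N+(1-\bar w)\tilde c$, with $\mathbb E_pN=0$ and $\mathbb E_p\bar w=1$. Write $\chi^2=\chi^2(\pi^*\|p)$. Independence of the draws and $1/m\le\kappa\pi_i^*$ give
$$\mathbb E_p\|\tilde c\|^2\le\frac{4\kappa^2}n\sum_i\frac1{m^2p_i}\le\frac{4\kappa^4}n(1+\chi^2).$$

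Apply Lemma A.4 with $c=0$, noting that $\mathcal E\le\Omega^2\|\tilde c\|^2$. Lemma A.1(a) yields
$$\langle\chi^2\rangle_T\le C_\kappa\min\Bigl\{1,\frac{1+\langle\chi^2\rangle_T}n\Bigr\}+\frac{C_\kappa m}{nT}.$$
If $n\ge2C_\kappa$, use the second entry of the minimum and absorb $\langle\chi^2\rangle_T$ into the left side. Otherwise use the first entry, together with $C_\kappa\le2C_\kappa^2/n$. In both cases (2) gives the theorem after enlarging $C_\kappa$. ∎
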